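# Ties between Optimal Warping Paths are universal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under squared error local costs, optimal warping paths are unique outside a set of measure zero. We ask what happens inside this set: which collections of warping paths can be the optimal ones, and which time series produce a given collection? We show that every set defined by integer polynomial equations and strict inequalities is isomorphic to the set of all univariate pairs, up to offset and scale, with prescribed optimal warping paths. In particular, some ties occur for real but never for rational time series. Deciding whether a given tie occurs is complete for the existential theory of the reals in every fixed dimension, including dimension one. Finally, the number of quadrics of equal path costs needed to cover all ties between time series of length $n$ is $\tau^{4n+o(n)}$, where $\tau$ is the tribonacci constant. This answers a question of Jain and Schultz up to a subexponential factor.

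## 1 Introduction

### 1.1 Ties in dynamic time warping

Dynamic time warping (DTW) compares two time series by aligning them along a warping path of minimum cost [12]. Many learning methods use the path itself to compute an update [13]. When several paths tie for the minimum, the update can be ambiguous.

Jain and Schultz [8] showed that ties are rare. The pairs of time series with more than one optimal warping path form the *multi optimal-path set*. It lies in a finite union of zero sets of quadratic forms and therefore has measure zero. They left open how many of these zero sets are needed.

### 1.2 The problem of realizability

The multi optimal-path set splits into parts according to which paths are optimal. We study these parts:

> *Given a set of warping paths, is there a pair of time series for which exactly these paths are optimal? If so, what does the set of all such pairs look like?*

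Small cases suggest a simple answer. For $x=(x_1,x_2)$ and $y=(y_1,y_2,y_3)$, the two paths with three cells have equal cost when $(x_1-x_2)(x_1+x_2-2y_2)=0$. Moreover, if the local costs could be chosen freely, every part would be convex. But the $mn$ local costs of two univariate time series depend on only $m+n$ numbers.

We are not aware of earlier work on this question. The closest work is by Akitaya et al. [2] on the discrete Fréchet distance. They prescribe, for every pair of elements, whether its distance is below a threshold. Realizability of such a matrix is complete for the existential theory of the reals in dimension $d\ge2$, and decidable in polynomial time for $d=1$.

### 1.3 Universality

A class of combinatorial objects is called universal if its realization spaces are as complicated as the solution sets of arbitrary polynomial systems. The model is Mnëv's theorem on point configurations [10, 14]. A universality theorem disproves many plausible statements at once. Realization spaces need not be connected, need not be manifolds, and need not contain a rational point.

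### 1.4 Contributions

The main result is Theorem 1:

> *Ties between optimal warping paths are universal, already for univariate time series.*

It gives an isomorphism, whereas Mnëv's theorem gives only a stable equivalence. Two further results complete the picture: (i) realizability is complete for the existential theory of the reals in every fixed dimension, and (ii) about $11.44^n$ of the roughly $33.97^n$ zero sets listed in [8] are necessary and sufficient to cover the multi optimal-path set.

## 2 Background

This section introduces tie patterns and the notions used to measure their complexity.

### 2.1 Warping Paths and Tie Patterns

Let $\mathcal F=\mathbb R^d$, and let $x\in\mathcal F^m$ and $y\in\mathcal F^n$ be time series. The *cell* $(i,j)$ lies in row $i$ and column $j$ and has cost $\|x_i-y_j\|^2$. A *warping path* is a sequence of cells from $(1,1)$ to $(m,n)$ with horizontal steps $(0,1)$, vertical steps $(1,0)$, and diagonal steps $(1,1)$. The cost of a path $p$ is
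$$C_p(x,y)=\sum_{(i,j)\in p}\|x_i-y_j\|^2 .$$
We write $\mathcal P_{m,n}$ for the set of warping paths and $\mathcal P_*(x,y)$ for those of minimum cost.

A *tie pattern* is a non-empty set $\mathcal Q\subseteq\mathcal P_{m,n}$. A *realization* of $\mathcal Q$ is a pair $(x,y)$ with $\mathcal P_*(x,y)=\mathcal Q$. For $d=1$, a *change of units* applies one map $t\mapsto at+b$ with $a\neq0$ to all elements of $x$ and $y$. It sends realizations to realizations.

The multi optimal-path set is $\mathcal N^*=\{(x,y):|\mathcal P_*(x,y)|>1\}$. The zero set of a function $f$ is denoted by $\mathcal Z(f)$.

### 2.2 Concepts from Real Algebraic Geometry

A *basic set* is a subset of some $\mathbb R^k$ defined by finitely many conditions $f=0$ and $g>0$, where $f$ and $g$ are integer polynomials. The realizations of a tie pattern form a basic set.

Two basic sets are *isomorphic* if there is a bijection between them such that the bijection and its inverse are given by quotients of integer polynomials, with denominators that do not vanish on the respective set. An isomorphism is a homeomorphism. It also preserves the field generated by the coordinates of a point.

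The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding whether a Boolean combination of integer polynomial equations and inequalities has a real solution. It contains NP.

## 3 Results

We first describe the sets of realizations. Then we determine how hard it is to decide whether a realization exists. Finally, we count the zero sets that form $\mathcal N^*$. All proofs are in the appendix.

**Theorem 1.** *Let $d=1$. From any basic set $\mathcal V$ one can compute a tie pattern $\mathcal Q$ and an integer time series $y$ with three distinct values such that:*

1. *The set $\mathcal W=\{x:\mathcal P_*(x,y)=\mathcal Q\}$ is isomorphic to $\mathcal V$.*
2. *Every realization of $\mathcal Q$ is turned into a pair $(x,y)$ with $x\in\mathcal W$ by exactly one change of units.*

Thus the pattern alone forces the time series $y$, up to units, and confines $x$ to a copy of $\mathcal V$. Since isomorphisms preserve rationality, the theorem has arithmetic consequences.

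**Corollary 2.** *Let $d=1$.*

1. *For every real algebraic number $\theta$ there is a tie pattern with exactly one realization up to a change of units. In suitable units, its elements generate $\mathbb Q(\theta)$. If $\theta$ is irrational, the pattern has no rational realization.*
2. *Realizability of tie patterns by integer time series is decidable if and only if Hilbert's tenth problem over $\mathbb Q$ is decidable.*

The next result holds in every dimension. In contrast to the Fréchet problem of [2], the univariate case is no easier than the others.

**Theorem 3.** *For every fixed $d\ge1$, it is $\exists\mathbb R$-complete to decide whether a tie pattern, given as a list of warping paths, has a realization.*

Now let $m=n$. The description in [8] uses one zero set $\mathcal Z(C_p-C_q)$ for every pair of distinct paths. There are $(3+2\sqrt2)^{2n+o(n)}$ such pairs. Every one of these zero sets meets $\mathcal N^*$, because all paths tie at $x=y=0$. We therefore define $D^*$ as the least number of these zero sets whose union contains $\mathcal N^*$.

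**Theorem 4.** *Let $\tau=1.839\ldots$ be the real root of $\tau^3=\tau^2+\tau+1$. For every $d\geq 1$,*
$$\tau^{4n-O(\sqrt{n\log n})}\;\le\; D^*\;\le\;\tau^{4n}+n^2 .$$
*In particular, $(D^*)^{1/n}\to\tau^4=11.44\ldots$*

For comparison, the path count of Brüning et al. [6, Observation 5] leads to an upper bound of order $16^n$. We know of no earlier lower bound, and the lower bound is the main content of Theorem 4.

### 3.1 Discussion

#### 3.1.1 Learning

For a fixed input $y$, consider the loss $J(x)=\min_p C_p(x,y)$. The update directions available at $x$ are the negative gradients of the costs $C_p$ with $p\in\mathcal P_*(x,y)$. Hence tie patterns play the role of active sets in the minimization of $J$.

By Theorem 1, the set of parameters with a given active set can have any number of components. It can also have the singularities of any real algebraic set defined over $\mathbb Q$. This happens for a single input with three values. An analysis of learning at ties therefore cannot assume that these sets are smooth or connected. By Corollary 2, exact rational arithmetic cannot even reach all of them.

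#### 3.1.2 Comments

**Remark 5.** The proof of Theorem 1 uses two kinds of ties. In a *local* tie, two paths differ by one cell, which forces two elements to be equal. Local ties turn $y$ into a word over a small alphabet. In a *global* tie, $x$ fits equally well into different sections of this word. The letter counts of the sections then become the coefficients of equations for $x$.

**Remark 6.** Theorem 1 is proved only for $d=1$, and its patterns contain many paths. It is open whether universality holds for patterns of bounded size, in particular for the open regions on which a single path is optimal.

## 4 Conclusion

The multi optimal-path set is negligible in measure, but its parts are as complicated as arbitrary polynomial systems. Unless $\mathrm{NP}=\exists\mathbb R$, the ties that occur have no characterization by efficiently checkable combinatorial certificates. Nevertheless, the number of zero sets needed to cover them has an explicit growth rate, which is the same in every dimension.

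## A Proofs

Section A.1 collects auxiliary results. Sections A.2–A.4 prove the three theorems.

### A.1 Preliminaries

A cell of a path is a *corner* if one of its two adjacent steps is horizontal and the other is vertical. The following observation is well known; see [9].

**Lemma 7.** *If an optimal warping path has a corner at $(i,j)$, then $x_i=y_j$.*

*Proof.* Deleting the corner leaves a warping path and lowers the cost by $\|x_i-y_j\|^2$. ∎

A polynomial is *separable* if it has the form $c+\sum_i(a_iu_i^2+b_iu_i)$ with integer coefficients. The next lemma uses the standard decomposition of polynomials into elementary operations, as in [10, 14].

**Lemma 8.** *From any basic set one can compute an isomorphic set*
$$\mathcal U=\{u\in\mathbb R^N:\ \sigma(u)=0,\ \ \phi(u)=0\text{ for all }\phi\in\Phi,\ \ u_i<3\text{ for all }i\},$$
*where $\sigma(u)=\sum_iu_i-3N+1$ and $\Phi$ is a finite set of separable polynomials. In particular, $\mathcal U\subseteq[2,3)^N$.*

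*Proof.* Replace each coordinate $v$ by $(a,b)=(1,v)/(1+v^2)$. This is an isomorphism of $\mathbb R$ onto $\{a^2+b^2=a,\ a>0\}$ with inverse $v=b/a$. Substitute into the defining conditions and clear the positive denominators. The set is now bounded.

Evaluate the defining polynomials by sums, differences, and products, starting from the coordinates and the constant $1$. Add a coordinate for every intermediate result. For a product $r=st$, also add $q=s+t$ and use the equation $2r=q^2-s^2-t^2$. Now all equations are separable, every inequality says that a coordinate is positive, and all coordinates have computable bounds.

Shift each coordinate without an inequality by an integer that makes it positive on the set, and add the redundant inequality. For a large integer $\Lambda$, append $\Lambda$ minus the sum of all coordinates as one more positive coordinate. We now have coordinates $v_i>0$ with $\sum_i v_i=\Lambda$. Substitute $v_i=\Lambda(3-u_i)$. ∎

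The next construction slides one sequence of blocks along another. The idea of separating blocks by large values comes from conditional lower bounds for DTW [1, 5]. Here we also perturb the separators so that all shifts tie exactly.

Let $X_1,\dots,X_N$ and $Y_1,\dots,Y_M$ be time series of length at least $2$, called *blocks*, where $M\ge N$. Consider time series of the form
$$x=(\ast,g_0,X_1,g_1,\dots,X_N,g_N,\ast),\qquad y=(\ast,h_0,Y_1,h_1,\dots,Y_M,h_M,\ast).\tag{1}$$
Here each $\ast$, $g_i$, and $h_j$ is a single element. The positions of the $g_i$ and $h_j$ are *peaks*.

For $0\le s\le M-N$, a path has *shift* $s$ if it contains the cells pairing $g_i$ with $h_{i+s}$ for $0\le i\le N$, and enters and leaves each of them diagonally. Such a path is determined by its $N$ *pieces*, which are warping paths between $X_i$ and $Y_{i+s}$. These notions depend only on the lengths of the blocks.

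**Lemma 9.** *After a common translation of the blocks, the remaining elements in (1) can be chosen so that the optimal warping paths are exactly the paths with any shift $s\in\{0,\dots,M-N\}$ whose pieces are all optimal.*

*Proof.* Identify real numbers with points on the first coordinate axis. Translate the blocks so that all their elements have first coordinate at most $-1$. Set the four elements $\ast$ to $0$.

Let $c_s$ be the sum of the optimal costs of the pairs $(X_i,Y_{i+s})$, plus the squared norms of the other blocks $Y_j$. Choose $\eta_0,\dots,\eta_M$ recursively so that $2\sum_{i=0}^N\eta_{i+s}=c_s$ for all $s$. Put $g_i=H$ and $h_j=H+\eta_j/H$, with $H$ large. Since $(h_j-H)^2=h_j^2-H^2-2\eta_j$, a path with shift $s$ and optimal pieces costs
$$c_s+\sum_{j=0}^M h_j^2-(N+1)H^2-2\sum_{i=0}^N\eta_{i+s}.$$
This does not depend on $s$. It remains to show that every optimal path has a shift.

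Call a cell *mixed* if exactly one of its row and column is a peak. As $H\to\infty$, a path with $\kappa$ mixed cells costs $\kappa H^2+2\lambda H+O(1)$. Here $\lambda=0$ if no mixed cell of the path involves a block element, and $\lambda\ge1$ otherwise. Paths with a shift have $\kappa=M-N$ and $\lambda=0$.

Consider any path, and let $\kappa_1$ count its mixed cells in peak rows. A peak row in which the path meets $r$ peak columns contains at least $2(r-1)$ of these cells. So at most $N+1+\kappa_1/2$ peak columns are met in peak rows. Every other peak column contains a mixed cell of the path. Hence
$$\kappa\ge\kappa_1+(M+1)-(N+1+\kappa_1/2)=M-N+\kappa_1/2 .$$

For large $H$, an optimal path therefore has $\kappa=M-N$ and $\kappa_1=\lambda=0$. Equality in the count shows that exactly $N+1$ peak columns are met in peak rows, and that the path has no mixed cell in them. So the path has one cell in each peak row, which it enters and leaves diagonally. Since $\lambda=0$, the other peak columns are met in the first or last row. The $N+1$ columns are thus consecutive peaks, and the path has a shift. ∎

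### A.2 Proof of Theorem 1 and Corollary 2

By Lemma 8, we may assume that $\mathcal V=\mathcal U$.

**The coefficients.** Define
$$\rho(t,w)=(t-w)^2-(1-w)^2=t^2-1-2(t-1)w,$$
$$A(t)=\rho(t,-1)=t^2+2t-3,\qquad B(t)=\rho(t,1)=t^2-2t+1 .$$
We have $4t=A-B+4$ and $4t^2=2A+2B+4$. So every separable $\phi$ has a unique representation
$$4\phi(u)=4\gamma+\sum_{i=1}^N\big(\alpha_iA(u_i)+\beta_iB(u_i)\big)\tag{2}$$
with integers $\gamma,\alpha_i,\beta_i$. Let $L$ be a positive integer larger than all $|\alpha_i|$ and $|\beta_i|$ that occur for $\phi\in\Phi$.

We define *sections* $k=1,\dots,K$. Each has a polynomial $\phi_k$, an index $r_k$, and signs $w_{k1},\dots,w_{kN}$. They are listed in the following order.

| Sections | $\phi_k$ | $r_k$ | $w_{ki}$ |
|---|---|---|---|
| the first section | $L\sigma$ | $0$ | $-1$ |
| two consecutive *calibration* sections for each $r=0,\dots,N$ | $0$ | $r$ | $-1$ if $i=r$, otherwise $1$ |
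| one section for each $\phi\in\Phi$ | $\phi$ | $0$ | $1$ |
| the last section | $-L\sigma$ | $0$ | $1$ |

Let $\gamma_k,\alpha_{ki},\beta_{ki}$ be the coefficients of $\phi_k$ in (2). Put $a_{ki}=L+\alpha_{ki}$ and $b_{ki}=L+\beta_{ki}$. The pair $(a_{ki},b_{ki})$ equals $(2L,0)$ in the first section and $(0,2L)$ in the last. In all other sections, both numbers are positive.

For $0\le i\le N$, let $\mu_{ki}=4$ if $i=r_k$, and $\mu_{ki}=3$ otherwise. The sum $T=\sum_i\mu_{ki}=3N+4$ does not depend on $k$.

Let $\nu_k$ be the number of indices $i$ with $w_{ki}=-1$. Put $s_k=\gamma_k-2\nu_k+s_0$, where the integer $s_0$ is chosen so that $s_1=-3$.

**The time series.** Let $H$ be a large integer. In this section, constants in $O(\cdot)$ can be computed from $N$ and $\Phi$ and do not depend on $H$ or on $u\in\mathcal U$. Hence a sufficiently large $H$ can be computed.

Write $\langle z\rangle^a$ for $a$ repetitions of $z$. Section $k$ is the word
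$$\Sigma_k=\langle H\rangle^{\mu_{k0}}\,W_{k1}\,\langle H\rangle^{\mu_{k1}}\cdots W_{kN}\,\langle H\rangle^{\mu_{kN}},\qquad W_{ki}=\langle-1\rangle^{a_{ki}}\langle1\rangle^{b_{ki}}\,w_{ki}.$$
Its runs of $H$ are numbered $0,\dots,N$. Define
$$y=\langle-1\rangle^3\,\Sigma_1\,G_1\,\Sigma_2\cdots G_{K-1}\,\Sigma_K\,\langle1\rangle^3,\qquad G_k=\langle-1\rangle^{e_k}\langle1,-1\rangle^{H^3}.$$
The integers $e_k$ are chosen so that the elements preceding each $\Sigma_k$ sum to $s_k$. This gives $e_k=TH+O(1)>0$. The time series $y$ has two properties:

- **(Y1)** Every sum of consecutive elements is $O(H)$ in absolute value.
- **(Y2)** Every element $-1$ precedes $\Sigma_K$, and every element $1$ follows $\Sigma_1$.

For $u\in\mathbb R^N$, let
$$x(u)=(-1,-1,\ \ H,H,\ \ u_1,3,\ \ H,H,\ \ \dots,\ \ u_N,3,\ \ H,H,\ \ 1,1).$$

**The pattern.** The rows form $2N+3$ consecutive pairs. Section $k$ cuts the columns into $2N+3$ intervals: the part before $\Sigma_k$, the runs of $H$ and the words $W_{ki}$, and the part after $\Sigma_k$. Each interval has at least three columns. Matching pairs with intervals in order gives $2N+3$ rectangles with two rows each.

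Let $\mathcal Q_k$ consist of the warping paths that stay in these rectangles and obey two rules:

- **(a)** In a rectangle with rows $(t,t)$, where $t\in\{-1,H,1\}$, the path changes rows either by a diagonal step or by a vertical step in a column with $y_j=t$.
- **(b)** In a rectangle with rows $(u_i,3)$, the path changes rows by a diagonal step into the last column.

The pattern $\mathcal Q=\bigcup_k\mathcal Q_k$ does not depend on $u$.

We need the costs of these paths for slightly more general pairs. For arbitrary real $H_i,u_i,c_i$, let
$$x'=(-1,-1,\ H_0,H_0,\ u_1,c_1,\ H_1,H_1,\ \dots,\ u_N,c_N,\ H_N,H_N,\ 1,1).\tag{3}$$
Let $y'$ arise from $y$ by replacing $H$ with $H_i$ in run $i$ of every section. Let $s_k'$ be the sum of the elements of $y'$ before section $k$.

The *reduced cost* of a path is its cost minus $\sum_j(1-y_j')^2$. The vertical steps in (a) add no cost. Moreover, $\rho(-1,w)=4w$ and $\rho(1,w)=0$. So every path in $\mathcal Q_k$ has reduced cost
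$$F_k=4s_k'-\sum_{i=0}^N\mu_{ki}(H_i-1)^2+\sum_{i=1}^N\big(a_{ki}A(u_i)+b_{ki}B(u_i)+\rho(c_i,w_{ki})\big).\tag{4}$$
If all $H_i=H$ and all $c_i=3$, then $s_k'=s_k$ and $\sum_i\rho(3,w_{ki})=4N+8\nu_k$. By (2), we then have
$$F_k=F(u)+4\phi_k(u),\qquad F(u)=4s_0+4N-T(H-1)^2+L\sum_i\big(A(u_i)+B(u_i)\big).\tag{5}$$

**Lemma 10.** *If $u\in\mathcal U$, then $\mathcal P_*(x(u),y)=\mathcal Q$.*

*Proof.* By (5), all paths in $\mathcal Q$ have reduced cost $F(u)=-T(H-1)^2+O(1)$. So it suffices to show that every optimal path $p$ lies in $\mathcal Q$.

Select one cell of $p$ in each column, in any way. The selected row is non-decreasing in the column, so each row receives a possibly empty interval of columns. Since costs are non-negative, the sum of $\rho(x_i,y_j)$ over the selected cells is at most the reduced cost of $p$, and hence at most $F(u)$.

We bound this sum from below.

- By (Y1), a row of value $t\ne H$ that receives an interval $I$ contributes at least $(t^2-1)|I|-O(H)$. Here $t^2-1=0$ for the four outer rows, and $t^2-1\ge3$ for the rows $u_i$ and $3$. Let $\ell$ be the total number of columns received by the latter rows.
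- A row of value $H$ contributes $-(H-1)^2$ for a column of value $H$, and at least $(H-1)^2$ for a column of value $\pm1$. Let $\kappa$ and $\kappa'$ be the total numbers of columns of these two kinds received by such rows.

Comparing the bounds gives
$$(T+\kappa'-\kappa)(H-1)^2+3\ell\le O(H).$$
Since $\kappa\le KT$, it follows for large $H$ that $\kappa\ge T+\kappa'$ and $\ell=O(H^2)$.

The rows other than the four outer ones together receive an interval of $\kappa+\kappa'+\ell=O(H^2)$ columns. This interval is shorter than every gap $G_k$, so it meets at most one section. Hence $\kappa=T$ and $\kappa'=0$. Thus the $N+1$ pairs $(H,H)$ receive exactly the $N+1$ runs of one section $k$. Each pair receives an interval, so each receives one run. It follows that all selected cells lie in the rectangles of section $k$.

Changing the selection in a single column cannot change $k$, because $T\ge2$. Therefore every cell of $p$ lies in these rectangles. The path crosses each rectangle from its upper left to its lower right cell, and it does so optimally.

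With rows $(t,t)$, all crossings without a vertical step have equal cost, and a vertical step in column $j$ adds $(t-y_j)^2$. This gives (a). With rows $(u_i,3)$, we have $0<(u_i-w)^2<(3-w)^2$ for $w=\pm1$. This gives (b). ∎

**Lemma 11.** *Every realization $(x',y')$ of $\mathcal Q$ equals $(x(u),y)$ for some $u\in\mathcal U$, after a change of units.*

*Proof. Step 1: Equal letters have equal values.* Take a rectangle of type (a) and a column $j$ in it with $y_j=t$. Some path in $\mathcal Q$ has a vertical step there. If $j$ is an interior column of the rectangle, both cells of this step are corners. Otherwise, one of them is a corner. Each such rectangle has an interior column with $y_j=t$. By Lemma 7, the two elements of $x'$ in the rectangle are equal, and they equal $y'_j$ for all its columns with $y_j=t$.

Apply this to the first rectangle of section $K$ and to the last rectangle of section $1$. By (Y2), we obtain $y_j'=x_1'=x_2'$ whenever $y_j=-1$, and $y'_j=x'_{m-1}=x_m'$ whenever $y_j=1$. The remaining rectangles of type (a) show that the $i$-th pair $(H,H)$ and run $i$ of every section share one value $H_i$.

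Suppose that $x_1'=x_m'$. In the first rectangle of section $K$, a vertical step in a column with $y_j=1$ would then add no cost. This would give an optimal path outside $\mathcal Q$. Hence $x'_1\neq x'_m$, and a change of units gives $x_1'=-1$ and $x_m'=1$. Now $(x',y')$ has the form (3), and all numbers $F_k$ in (4) are equal.

*Step 2: $H_i=H$.* Let $k$ and $k+1$ be the calibration sections with index $r$. They have identical parameters, including $s_k=s_{k+1}$. Thus
$$0=\tfrac14(F_{k+1}-F_k)=s'_{k+1}-s'_k=(H_r-H)+3\sum_{i=0}^N(H_i-H).$$
Summing over $r$ gives $\sum_i(H_i-H)=0$. Hence $H_r=H$ for all $r$, and $y'=y$.

*Step 3: $c_i=3$.* Compare a calibration section of index $r\ge1$ with one of index $0$. By (4), their reduced costs differ by $-8+A(c_r)-B(c_r)=4(c_r-3)$. Hence $c_r=3$, and $x'=x(u)$.

*Step 4: $u\in\mathcal U$.* Calibration sections have $\phi_k=0$. So (5) gives $\phi_k(u)=0$ for all $k$, which are the equations of $\mathcal U$.

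Finally, take a path in $\mathcal Q$ and move its diagonal step in the rectangle with rows $(u_i,3)$ one column to the left. The new path is not in $\mathcal Q$, so it costs strictly more. Thus $(3-w)^2>(u_i-w)^2$ for some $w\in\{-1,1\}$. This implies $u_i<3$. ∎

**Proof of Theorem 1.** By Lemmas 10 and 11, the realizations of $\mathcal Q$ are exactly the pairs $(x(u),y)$ with $u\in\mathcal U$, up to a change of units. Since $y$ is not constant, this change is unique. In particular, $\mathcal W=\{x(u):u\in\mathcal U\}$, which is isomorphic to $\mathcal U$. ∎

**Proof of Corollary 2.** For a rational realization, the change of units in Theorem 1 has rational coefficients. Rational realizations can be scaled to integer ones. So $\mathcal Q$ has a rational realization, or equivalently an integer one, if and only if $\mathcal V$ has a rational point.

For part 1, take $\mathcal V=\{\theta\}$, defined by an integer polynomial and a rational isolating interval.

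For part 2, taking $\mathcal V=\mathcal Z(f)$ reduces rational solvability of $f=0$ to integer realizability. Conversely, the realizations of a pattern form a basic set. By the four-square theorem, a rational number $g$ is positive if and only if $g\,(t_1^2+\dots+t_4^2)=1$ has a rational solution. So all inequalities can be replaced by equations, and a sum of squares combines the equations into one. ∎

### A.3 Proof of Theorem 3

**Membership.** Introduce variables for $x$ and $y$. For each cell $c$, introduce variables $f(c)$ and $g(c)$ for the least cost of a path from $(1,1)$ to $c$ and from $c$ to $(m,n)$, respectively. The dynamic programming recurrences determine them by a formula of polynomial size.

A step from $c$ to $c'$ lies on an optimal path if and only if $f(c)+g(c')=f(m,n)$. The optimal paths are exactly the paths composed of such steps. Hence $\mathcal P_*(x,y)=\mathcal Q$ if and only if two conditions hold:

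- These steps are exactly the steps used by $\mathcal Q$.
- Exactly $|\mathcal Q|$ warping paths can be composed of the steps used by $\mathcal Q$.

The first is a formula of polynomial size. The second can be checked in polynomial time.

**The source problem.** Given $\varepsilon\in\{-,+\}^{N\times J}$, decide whether there are points $w_j\in\mathbb R^e$ and affine functions $\ell_i$ with $\operatorname{sign}\ell_i(w_j)=\varepsilon_{ij}$ for all $i,j$. This is the problem of representing a hypergraph by points and half-spaces. It is $\exists\mathbb R$-complete for every fixed $e\ge2$; see [15] and [3, Theorem 1]. We take $e=\max\{d,2\}$.

**The gadget.** We give block lengths and two paths $q_-,q_+$ between blocks $X$ and $Y$ with the following properties:

- **(G1)** For all blocks, $C_{q_-}(X,Y)-C_{q_+}(X,Y)=\ell_X(w_Y)$. The point $w_Y\in\mathbb R^e$ depends only on $Y$, and the affine function $\ell_X$ depends only on $X$.
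- **(G2)** For every yes-instance $\varepsilon$, there are blocks with $\mathcal P_*(X_i,Y_j)=\{q_{\varepsilon_{ij}}\}$ for all $i,j$.

For (G2), we may assume after a small perturbation that no $\ell_i$ is constant.

*Case $d\ge2$.* Let $X=(u_1,u_2)$, and let $Y$ have length $3$ with middle element $w_Y$. Put
$$q_-=((1,1),(1,2),(2,3)),\qquad q_+=((1,1),(2,2),(2,3)).$$
Then $\ell_X(w)=\|w-u_1\|^2-\|w-u_2\|^2$ is affine, which gives (G1).

For (G2), let $Y_j=(w_j,w_j,w_j)$. Let $X_i$ consist of two points that are mirror images in $\mathcal Z(\ell_i)$, the first on the negative side, and both different from all $w_j$. Every cell has positive cost, and every path contains $q_-$ or $q_+$. So $q_{\varepsilon_{ij}}$ is the unique optimal path.

*Case $d=1$.* Let $X=(u_1,u_2,u_3)$, and let $Y$ have length $4$ with middle elements $w_Y=(a,b)$. Put
$$q_-=((1,1),(1,2),(2,3),(3,4)),\qquad q_+=((1,1),(2,2),(3,3),(3,4)).$$
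Then (G1) holds with
$$\ell_X(a,b)=2(u_2-u_1)a+2(u_3-u_2)b+u_1^2-u_3^2 .$$

Consider $X^\pm=\pm(1,2,-1)$ and $Y^0=(9,0,0,9)$, and ignore the two end cells common to all paths. The paths $q_\pm$ cost $5$, and $q_0=((1,1),(2,2),(2,3),(3,4))$ costs $8$. Every other path either properly contains one of these three, or has a further cell in column $1$ or $4$, which costs at least $49$. No cell has cost zero. By continuity, only $q_-$ and $q_+$ can be optimal near $(X^\pm,Y^0)$.

We have $\ell_{X^\pm}=\pm(2a-6b)$. The derivative of the map $X\mapsto\ell_X$ is invertible at $X^\pm$. Indeed, the first two coefficients stay fixed only in the direction $(1,1,1)$, and in this direction the constant term has derivative $\pm4$. So every affine function close to $\pm(2a-6b)$ equals $\ell_X$ for some $X$ close to $X^\pm$.

Given a solution for $\varepsilon$, choose coordinates $(s,t)$ such that no line $\mathcal Z(\ell_i)$ is parallel to the $t$-axis. Up to positive factors, $\ell_i=\pm(t+\alpha_is+\beta_i)$. For $\eta>0$, replace each point $(s,t)$ by $(\eta s,\eta^2t)$ and each function by $\pm(t+\eta\alpha_is+\eta^2\beta_i)$. All signs are preserved.

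Now identify $s=a$ and $t=2a-6b$. For small $\eta$, the points $(a_j,b_j)$ are close to $(0,0)$, and the functions are close to $\pm(2a-6b)$. The corresponding blocks $X_i$ and $Y_j=(9,a_j,b_j,9)$ satisfy (G2).

**The reduction.** Add $N-1$ copies of the first column on each side of $\varepsilon$. This does not change the answer and gives $M=J+2N-2$ columns. For $0\le s\le M-N$, let $p_s$ be the path with shift $s$ whose $i$-th piece is $q_{\varepsilon_{i,i+s}}$. The list $\mathcal Q=\{p_0,\dots,p_{M-N}\}$ can be computed in polynomial time.

If $\varepsilon$ is a yes-instance, then (G2) and Lemma 9 give a realization of $\mathcal Q$.

Conversely, take any realization and cut it into blocks as in (1). Exchanging $q_-$ and $q_+$ in one piece of $p_s$ gives a path outside $\mathcal Q$, which costs strictly more. By (G1), $\operatorname{sign}\ell_{X_i}(w_{Y_j})=\varepsilon_{ij}$ whenever $0\le j-i\le M-N$. This covers all rows $i$ and all original columns $N\le j\le M-N+1$. So $\varepsilon$ is a yes-instance. ∎

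### A.4 Proof of Theorem 4

Cutting a corner-free path at its diagonal steps leaves straight segments, called *stars*. A star aligns one element, its *center*, with consecutive elements of the other time series, its *leaves*. For a star with one cell, we choose either element as the center. Corner-free paths correspond bijectively to sequences of stars of sizes $(1,1)$, $(1,r)$, and $(r,1)$ with $r\ge2$.

Let $R_{m,n}$ be the number of corner-free paths in $\mathcal P_{m,n}$. These numbers are known from sequence alignment [11]. We include a short proof of the estimate we need.

**Lemma 12.** *There is a constant $c>0$ such that $c\,\tau^{2k}/k^2\le R_{k,k}\le\tau^{2k}$ for all $k\geq1$.*

*Proof.* Give a star of size $(a,b)$ the weight $t^{a+b}$, where $t=1/\tau$. The weights sum to $t^2+2t^3/(1-t)=1$. So they define a random walk starting at $(0,0)$, which visits $(i,j)$ with probability $\pi(i,j)=R_{i,j}\,t^{i+j}$. This gives the upper bound.

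The increments of $i+j$ have finite mean and greatest common divisor $1$. By the renewal theorem [7, Ch. XIII], the probability of visiting the line $i+j=k$ has a positive limit. So $\pi(i,k-i)=\Omega(1/k)$ for some $i$. By symmetry, $\pi(k,k)\ge\pi(i,k-i)\,\pi(k-i,i)=\Omega(1/k^2)$. ∎

The next lemma shows that optimal paths can be prescribed independently along a chain of time series.

**Lemma 13.** *Let $p_k\in\mathcal P_{n_{k-1},n_k}$ be corner-free for $k=1,\dots,K$. Then there are univariate time series $Z_0,\dots,Z_K$ with $\mathcal P_*(Z_{k-1},Z_k)=\{p_k\}$ for all $k$.*

*Proof.* List the positions of $Z_{k-1}$ and $Z_k$ star by star along $p_k$. In each star, put the center first, followed by the leaves in time order. This linear order extends the time order of both series.

The orders for $k=1,\dots,K$ have a common extension. Indeed, the order for $p_k$ shares only the positions of $Z_{k-1}$ with the earlier orders, and it agrees with them there. So the positions of $Z_k$ can be inserted. Give the position of rank $r$ in the common extension the value $\Lambda^r$, where $\Lambda>0$ and $\Lambda^2>8\max_kn_k$.

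Let $(x,y)=(Z_{k-1},Z_k)$, with lengths $m,n$, and let $p=p_k$. We use induction on the number of stars. A single star is the only path in its lattice. Otherwise, by symmetry, let the last star have center $x_m=z$ and leaves $y_{r+1},\dots,y_n$. The leaves exceed $z$, and all elements outside the star lie in $(0,z/\Lambda]$. With $S=\sum_{j>r}(y_j-z)^2$, we get
$$C_p\le S+(m+n)z^2/\Lambda^2<S+z^2/4 .$$

Every cell in a column $j>r$ costs at least $(y_j-z)^2$. If its row is $i<m$, it costs at least
$$(y_j-z)^2+(z-x_i)^2\ge(y_j-z)^2+z^2/4 .$$
A cell $(m,j)$ with $j\le r$ costs at least $z^2/4$. A path with a cell of either of these two kinds therefore costs at least $S+z^2/4$ and is not optimal.

So every optimal path ends with the last star of $p$ and enters it diagonally. Delete this star and apply the induction hypothesis. ∎

**Upper bound.** Let $(x,y)\in\mathcal N^*$. If some optimal path has a corner $(i,j)$, then $(x,y)\in\mathcal Z(\|x_i-y_j\|^2)$ by Lemma 7. This is the zero set of the two paths with and without that corner, and there are at most $n^2$ such sets. Otherwise, two corner-free paths tie. By Lemma 12,
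$$D^*\le n^2+R_{n,n}^2\le n^2+\tau^{4n}.$$

**Lower bound.** We first construct many realizable patterns with two paths. Let $n$ be large, $k=\lceil\sqrt{n\log n}\,\rceil$, and $N=\lfloor(n-3)/(k+1)\rfloor-1\ge2$. Use the layout (1) with $M=N+1$. All blocks have length $k$, except that $X_1$ and $Y_1$ are lengthened so that $x$ and $y$ have length $n$.

Choose a corner-free path for each of the $2N$ links of the chain
$$Y_1,\ X_1,\ Y_2,\ X_2,\ \dots,\ X_N,\ Y_{N+1}.$$
Every lattice has a corner-free path, so there are at least $R_{k,k}^{2N-2}$ choices. Lemma 13 gives blocks for which the chosen paths are uniquely optimal. We place them on the first coordinate axis of $\mathbb R^d$. Lemma 9 then gives a pair $(x,y)$ with $\mathcal P_*(x,y)=\{p,q\}$. Here $p$ has shift $0$, $q$ has shift $1$, and their pieces are the chosen paths.

Next, we show that each choice needs its own zero set. The quadratic form $f=C_p-C_q$ has three properties.

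1. *Near $(x,y)$, the set $\mathcal Z(f)$ is a smooth hypersurface contained in $\mathcal N^*$.* By continuity, only $p$ and $q$ can be optimal there. The derivative of $f$ with respect to the first coordinate of $h_0$ is $2(h_0-H)-2h_0=-2H\ne0$.

2. *Different choices give non-proportional forms.* Consider the product of the first coordinates of $x_i$ and $y_j$. Its coefficient in $f$ is $-2$ for $(i,j)\in p\setminus q$, is $2$ for $(i,j)\in q\setminus p$, and is $0$ otherwise. The $2N$ pieces lie in disjoint rectangles, so the non-zero coefficients determine all of them.

3. *The form $f$ is irreducible.* On the peak rows and peak columns, these coefficients form a bidiagonal matrix of rank $N+1\ge3$. So $f$ has rank at least $3$, whereas a product of two linear forms has rank at most $2$.

Suppose that $\mathcal N^*$ is covered by the zero sets of $f_1,\dots,f_{D^*}$, each a difference of the costs of two distinct paths. The common real zeros of two coprime polynomials have codimension at least $2$ [4]. Finitely many such sets cannot cover the hypersurface in property 1. So $f$ shares a factor with some $f_i$, and by property 3 it is proportional to $f_i$.

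By property 2, we obtain $D^*\ge R_{k,k}^{2N-2}$. Since $k(N-1)=n-O(k+n/k)$, Lemma 12 gives
$$D^*\ge\tau^{4n-O(k+(n/k)\log k)}=\tau^{4n-O(\sqrt{n\log n})}.\qquad∎$$

## References

[1] A. Abboud, A. Backurs, and V. Vassilevska Williams. Tight hardness results for LCS and other sequence similarity measures. *Symposium on Foundations of Computer Science*, 2015.

[2] H.A. Akitaya, M. Buchin, M. Mirzanezhad, L. Ryvkin, and C. Wenk. Realizability of free spaces of curves. arXiv:2311.07573, 2023.

[3] D. Bertschinger, N. El Maalouly, L. Kleist, T. Miltzow, and S. Weber. The complexity of recognizing geometric hypergraphs. *Innovations in Graph Theory*, 2:157–190, 2025. Theorem numbers refer to arXiv:2302.13597.

[4] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[5] K. Bringmann and M. Künnemann. Quadratic conditional lower bounds for string problems and dynamic time warping. *Symposium on Foundations of Computer Science*, 2015.

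[6] F. Brüning, A. Driemel, A. Ergür, and H. Röglin. On the number of iterations of the DBA algorithm. arXiv:2401.05841, 2024.

[7] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. I. Wiley, third edition, 1968.

[8] B.J. Jain and D. Schultz. Optimal warping paths are unique for almost every pair of time series. arXiv:1705.05681, 2017.

[9] D. Lemire. Faster retrieval with a two-pass dynamic-time-warping lower bound. *Pattern Recognition*, 42(9):2169–2180, 2009.

[10] N.E. Mnëv. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. *Topology and Geometry: Rohlin Seminar*, Lecture Notes in Mathematics 1346, 527–543, 1988.

[11] OEIS Foundation. *The On-Line Encyclopedia of Integer Sequences*, entry A171155.

[12] H. Sakoe and S. Chiba. Dynamic programming algorithm optimization for spoken word recognition. *IEEE Transactions on Acoustics, Speech, and Signal Processing*, 26(1):43–49, 1978.

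[13] D. Schultz and B. Jain. Nonsmooth analysis and subgradient methods for averaging in dynamic time warping spaces. *Pattern Recognition*, 74:340–358, 2018.

[14] P.W. Shor. Stretchability of pseudolines is NP-hard. *Applied Geometry and Discrete Mathematics: The Victor Klee Festschrift*, 531–554, 1991.

[15] P.J. Tanenbaum, M.T. Goodrich, and E.R. Scheinerman. Characterization and recognition of point-halfspace and related orders. *Graph Drawing*, 1994.
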